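\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Breaking Even: A Short Proof of the Disintermediation Thresholds\\ for Convex, Log-Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When consumers have access to the same production technology as a content creator, they may make content for themselves instead of paying for it. Ali, Immorlica, Jagadeesan, and Lucier (2025) characterized when this happens in a game with competing suppliers, identical consumers, and one intermediary who earns a fixed fee. If the cost of quality is strictly convex, strictly log-concave, and suitably regular, the intermediary survives on a (possibly empty) interval of production costs. Under a growth condition that power costs satisfy, this interval has two positive, finite endpoints and widens with the audience. We give a simpler proof of this characterization at full strength. Written in terms of the quality at which the intermediary breaks even, each of a consumer's alternatives imposes a monotone constraint, so the survival region is an intersection of half-lines. Two tangent-line inequalities then locate it. The proof needs no envelope theorem and no comparative statics of the consumer's optimum.
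\end{abstract}

\section{Introduction}

A content creator pays for quality once and collects revenue from a whole audience. Tools such as generative AI lower the price of quality, but they lower it for the audience too. A creator who cannot adjust their fee may then face \emph{disintermediation}: no quality that the fees can finance is good enough to keep consumers from producing on their own.

\citet{AIJL} identified the production costs at which this happens. Their main result, stated for power costs in their Theorem 3 and for general costs in their Theorems 4 and 5, says that the intermediary survives exactly between two thresholds. Their proof studies the cost of matching a consumer's \emph{best} alternative. That cost need not be monotone in the price of production, and the best alternative moves with the price. The proof therefore tracks the consumer's optimum, differentiates the matching cost by the envelope theorem, signs the derivative, and computes a minimum and two limits.

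In this work, we show that these steps can be avoided by considering the consumer's alternatives one at a time.

\paragraph{Model and results overview.}
We use the model of \citet{AIJL}. Producing quality $w$ costs $\nu g(w)$, where competition between suppliers determines $\nu$. The function $g$ is strictly convex and strictly log-concave, with the regularity conditions listed in Section~\ref{sec:model}. Each of $C>1$ identical consumers either produces content or pays the intermediary a fixed fee $\alpha$.

Let $q$ be the \emph{break-even quality}, defined by $\nu g(q)=\alpha C$. The intermediary survives exactly when consumers weakly prefer buying quality $q$ to producing any quality $q+d$. This comparison reads
\[
\alpha C\cdot\frac{g(q+d)}{g(q)}\ \ge\ \alpha+d.
\]
Our proof consists of three observations about this inequality.

\begin{itemize}
\item \textbf{Each alternative cuts out a half-line.} By log-concavity, the ratio $g(q+d)/g(q)$ is monotone in $q$ for each $d$. The survival region is thus an intersection of half-lines, which is an interval (Theorem~\ref{thm:general}; Figure~\ref{fig:rotation}).

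\item \textbf{Two tangent lines locate the interval.} Write $r=g/g'$. The tangent to $g$ shows that the intermediary survives if $\alpha\le r(q)\le\alpha C$, and the tangent to $\log g$ shows that they exit if $r(q)\ge e\alpha C$. They also exit if $q<\alpha$. So when $r$ is unbounded, as it is for power costs, there are exactly three regimes (Theorems~\ref{thm:power} and~\ref{thm:three}).

\item \textbf{A binding alternative marks an endpoint.} A constraint that holds with equality at $q$ fails on one side of $q$. When $r$ is unbounded, this identifies the thresholds as the only two zero-profit points and shows that they move apart as $C$ grows (Theorem~\ref{thm:three}).
\end{itemize}

\paragraph{Extensions.}
For the same class of costs, the method sharpens two statements of \citet{AIJL} about very cheap production (Section~\ref{sec:extensions}). Their growth condition turns out to be equivalent to unboundedness of $r$. When $r$ is bounded, we find the exact audience size needed to survive as production costs vanish. The main proof uses neither fact.

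\subsection{Related work}

This paper relates to work on \textit{disintermediation thresholds}, \textit{rotations and log-concavity}, and \textit{intermediaries and generative AI}.

\paragraph{Disintermediation thresholds.}
The model, the reduction to a survival inequality (Proposition~\ref{prop:eq}), and the characterization itself are due to \citet{AIJL}. We reprove the reduction by their backward-induction and Bertrand argument. The ratio $g/g'$ and its comparison with the fee also appear in their analysis, where the ratio is evaluated at the consumer's optimum. Our contribution is the passage from the survival inequality to the thresholds, which replaces their Lemmas 20--25, 31, and 32. We know of no other proof of their characterization. We do not revisit their welfare results.

\paragraph{Rotations and log-concavity.}
Monotonicity of $g(q+d)/g(q)$ is the classical monotone likelihood ratio property of log-concave functions; see \citet{SW}. Intersecting sublevel sets is the standard way to show that a supremum is quasiconvex \citep[Section 3.4]{BV}. The closest economic precedent we know is \citet{JM}, who use rotations of a demand curve to show that profit is U-shaped in the dispersion of valuations. In our setting it is the cost curve that rotates, once it is recentered at the break-even quality.

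\paragraph{Intermediaries and generative AI.}
Other work studies the bypassing of intermediaries in distribution chains \citep{GS} and on matching platforms \citep{ER}. Recent papers examine creators who compete with AI systems trained on their work \citep{Achim,LMYY}. These models differ from the fixed-fee game considered here, and we use none of their results.

\section{Model}\label{sec:model}

The market has $P\ge2$ suppliers, one intermediary, and $C>1$ consumers. Content of quality $w\ge0$ is worth $w$ to each consumer. Making it by hand costs $\nu_0g(w)$, where $\nu_0>0$. Making it with a supplier's technology costs the supplier $\nu^*g(w)$ and takes human effort costing $\nu^Hg(w)$, where $\nu^*>0$ and $\nu^H\ge0$.

We call $g$ \emph{admissible} if it satisfies the hypotheses of \citet[Theorem 4]{AIJL}: it is strictly increasing, continuously differentiable, and strictly convex on $[0,\infty)$; $g(0)=g'(0)=0$; both $g$ and $g'$ tend to infinity; and $\log g$ is strictly concave on $(0,\infty)$.

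\paragraph{Stages of the game.}
\begin{enumerate}
\item The suppliers post prices $\nu_1,\dots,\nu_P$. Anyone who makes quality $w$ through supplier $i$ then bears a total cost of $(\nu_i+\nu^H)g(w)$.\footnote{Prices satisfy $\nu_i+\nu^H>0$, since otherwise a consumer has no best response.}
\item The intermediary picks a quality $w_m\ge0$ and a source, which is either a supplier or manual production.
\item Each consumer either buys the intermediary's content at the fee $\alpha>0$, or picks a quality and a source and produces for their own use.
\end{enumerate}

\subsection{Utility functions}

Supplier $i$ earns $(\nu_i-\nu^*)g(w)$ on each item of quality $w$ made with their technology. The intermediary earns $\alpha$ per buyer, less the cost of making one item. A consumer receives the quality they consume, less the fee or their own production cost.

\subsection{Equilibrium concept and equilibrium existence}

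An \emph{equilibrium} is a pure strategy subgame perfect equilibrium with the tiebreaking rules of \citet{AIJL}. Indifferent consumers buy, and an indifferent intermediary picks the higher quality. Ties between sources go to suppliers over manual production, and then to the lowest index.

The \emph{intermediary usage} is the number of consumers who buy, and the intermediary \emph{survives} if it equals $C$. We write
\[
U(\nu)=\max_{w\ge0}\bigl(w-\nu g(w)\bigr),\qquad \nu>0.
\]
For admissible $g$, the objective is strictly concave, has slope $1$ at zero, and tends to $-\infty$. So the maximum is positive and is attained at a unique $w>0$.

\begin{proposition}[\citealp{AIJL}]\label{prop:eq}
Let $g$ be admissible, and define the production cost $\nu=\min(\nu^*+\nu^H,\nu_0)$. An equilibrium exists. At every equilibrium, the intermediary usage is $C$ if
\begin{equation}\label{eq:survive}
\nu g(\alpha+U(\nu))\le\alpha C,
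\end{equation}
and is $0$ otherwise.
\end{proposition}

The proof is in Appendix~\ref{app:model}. From now on, $\nu$ denotes this production cost.

\section{Characterization of Disintermediation}\label{sec:main}

We now determine the production costs at which \eqref{eq:survive} holds. Section~\ref{sec:power} illustrates the argument for power costs, and Section~\ref{sec:general} treats all admissible costs. Theorems~\ref{thm:power}, \ref{thm:general}, and~\ref{thm:three} contain Theorems 3, 4, and 5 of \citet{AIJL}, respectively.

\subsection{Power Cost Functions: $g(w)=w^\beta$}\label{sec:power}

For power costs, the thresholds solve an explicit equation.

\begin{theorem}\label{thm:power}
Let $g(w)=w^\beta$ with $\beta>1$, and let $\alpha>0$, $C>1$, and $P\ge2$. There are thresholds $0<T_L<T_U<\infty$, depending only on $(C,\alpha,\beta)$, such that at every equilibrium
\begin{equation}\label{eq:usage}
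\text{intermediary usage}=
\begin{cases}
0&\text{if }\nu<T_L,\\
C&\text{if }T_L\le\nu\le T_U,\\
0&\text{if }\nu>T_U.
\end{cases}
\end{equation}
The positive solutions of
\begin{equation}\label{eq:power}
\nu^{-\frac1{\beta(\beta-1)}}\Bigl(\beta^{-\frac1{\beta-1}}-\beta^{-\frac\beta{\beta-1}}\Bigr)\alpha^{-\frac1\beta}
+\nu^{\frac1\beta}\alpha^{\frac{\beta-1}\beta}=C^{\frac1\beta}
\end{equation}
are exactly $T_L$ and $T_U$. As $C$ grows, $T_L$ strictly decreases and $T_U$ strictly increases.
\end{theorem}

The two regimes of disintermediation come from two kinds of alternative. When production is expensive, a consumer would rather save the fee and make something \emph{worse} than the intermediary can afford. When production is cheap, a consumer would rather make something \emph{better}. Taken separately, each threat moves in only one direction as the technology improves.

\begin{proof}[Proof sketch of Theorem~\ref{thm:power}]
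Let $q$ be the break-even quality, so that $\nu q^\beta=\alpha C$. Buying quality $q$ is at least as good as producing quality $q+d\ge0$ when
\[
\alpha C\,(1+d/q)^\beta\ge\alpha+d.
\]
Raising $q$ tightens this constraint if $d>0$ and relaxes it if $d<0$. Hence the values of $q$ that meet every constraint form an interval. By Bernoulli's inequality the interval contains $[\alpha\beta,\alpha\beta C]$. It excludes small $q$ (take $d=-q$) and large $q$ (take $d=q/\beta$). Appendix~\ref{app:main} gives the complete proof.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.6cm,y=1.15cm]
\draw[->] (-1.4,0)--(4.4,0) node[right]{$d$};
\draw[->] (0,0) node[below]{$0$} --(0,3.2);
\node[below] at (-1,0) {$-1$};
\draw[very thick,dashed] (-1,0)--(4,2.5) node[right]{$(\alpha+d)/(\alpha C)$};
\draw[red,thick] (-1.2,0)--(-0.6,0);
\draw[red,thick,domain=-0.6:0.42,smooth]
  plot (\x,{(1+\x/0.6)*(1+\x/0.6)}) node[right]{$q=0.6$};
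\draw[green!50!black,thick,domain=-1.2:2.1,smooth]
  plot (\x,{(1+\x/3)*(1+\x/3)}) node[right]{$q=3$};
\draw[red,thick,domain=-1.2:4,smooth]
  plot (\x,{(1+\x/12)*(1+\x/12)}) node[right]{$q=12$};
\fill (0,1) circle (2pt);
\end{tikzpicture}
\caption{The curves $d\mapsto g(q+d)/g(q)$ for $g(w)=w^2$, with $\alpha=1$ and $C=2$. The intermediary survives (green) when the curve never falls below the dashed line, and exits (red) otherwise. As production gets cheaper, $q$ rises and the curve rotates clockwise about $(0,1)$, while the line stays fixed.}
\label{fig:rotation}
\end{figure}

\subsection{General Cost Functions}\label{sec:general}

The rotation in Figure~\ref{fig:rotation} is exactly what log-concavity provides, and convexity takes the place of Bernoulli's inequality. So every admissible cost function has at most three regimes.

\begin{theorem}\label{thm:general}
Let $g$ be admissible, and let $\alpha>0$, $C>1$, and $P\ge2$. There are real thresholds $T_L<T_U$, depending only on $(C,\alpha,g)$, such that \eqref{eq:usage} holds at every equilibrium.
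\end{theorem}

As in \citet{AIJL}, these thresholds need not be positive. The intermediary may survive at arbitrarily small production costs, or at none (Proposition~\ref{prop:bounded}). To exclude both possibilities, those authors assume that
\begin{equation}\label{eq:growth}
\lim_{w\to\infty}\frac{g\bigl(w-r(w)\bigr)}{g'(w)}=\infty,
\qquad\text{where } r(w)=\frac{g(w)}{g'(w)}.
\end{equation}
Our proof uses only a consequence of this condition that is easier to check.

\begin{theorem}\label{thm:three}
In the setting of Theorem~\ref{thm:general}, suppose that $r$ is unbounded, which is the case whenever \eqref{eq:growth} holds. Then $0<T_L<T_U<\infty$, and the positive solutions of
\begin{equation}\label{eq:zero}
\nu g(\alpha+U(\nu))=\alpha C
\end{equation}
are exactly $T_L$ and $T_U$. As $C$ grows, $T_L$ strictly decreases and $T_U$ strictly increases.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}, from the two short lemmas in Appendix~\ref{app:lemmas}.

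\section{Extensions}\label{sec:extensions}

We record two further consequences of the method for vanishing production costs. Their proofs are in Appendix~\ref{app:extensions}.

\subsection{The growth condition}

\citet{AIJL} describe \eqref{eq:growth} as a little stronger than the requirement $r(w)\to\infty$. For admissible costs there is no gap between the two.

\begin{proposition}\label{prop:equiv}
An admissible $g$ satisfies \eqref{eq:growth} if and only if $r(w)\to\infty$ as $w\to\infty$.
\end{proposition}

Since log-concavity makes $r$ increasing, this is also equivalent to unboundedness of $r$.

\subsection{Exponentially growing costs}

If $r$ is bounded, then $g'/g$ decreases to a positive limit $\lambda$, and the curves in Figure~\ref{fig:rotation} converge to $e^{\lambda d}$. Survival at small production costs depends on whether this limit clears the dashed line.

\begin{proposition}\label{prop:bounded}
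In the setting of Theorem~\ref{thm:general}, suppose that $g'(w)/g(w)\to\lambda>0$ as $w\to\infty$, and let $K=e^{\alpha\lambda-1}/(\alpha\lambda)$. The intermediary survives at all sufficiently small $\nu$ if and only if either $C>K$, or $C=K$ and $\alpha\lambda<1$. If $C\le K$ and $\alpha\lambda>1$, the intermediary survives at no $\nu$.
\end{proposition}

For $g(w)=w^\beta e^w$ with $\beta>1$ and $\alpha>1$, \citet[Proposition 6]{AIJL} give the sufficient condition $e^\alpha<\alpha C$. Proposition~\ref{prop:bounded} shows that the exact condition is $e^{\alpha-1}<\alpha C$.

\section{Discussion}

We derived the disintermediation thresholds of \citet{AIJL} by fixing the intermediary's budget and comparing the resulting quality with each alternative separately. This also separates the roles of the assumptions. Log-concavity makes the solution set of \eqref{eq:survive} an interval, with no appeal to convexity or derivatives. Convexity and smoothness keep the interval from being a single point. Unboundedness of $g/g'$ makes it nonempty and keeps it away from zero.

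The argument relies on consumers being identical, so that the intermediary has only one revenue level to consider. With heterogeneous consumers, each possible audience has its own break-even quality. It would be interesting to know when the survival regions of different audiences join into a single interval.

\appendix

\section{Useful lemmas}\label{app:lemmas}

Let $g$ be admissible. Set $g(w)=0$ for $w<0$, which keeps $g$ continuous, nondecreasing, and convex. For $q>0$ and $d\in\mathbb R$, write
\[
R_q(d)=\frac{g(q+d)}{g(q)}.
\]
The break-even quality $q=g^{-1}(\alpha C/\nu)$ is a continuous, decreasing function of $\nu$ that maps $(0,\infty)$ bijectively onto itself. We may therefore use $q$ as the parameter in place of $\nu$.

\begin{lemma}\label{lem:constraints}
Let $\nu g(q)=\alpha C$. Then \eqref{eq:survive} holds if and only if, for every $d\in\mathbb R$,
\[
\alpha C\,R_q(d)\ge\alpha+d. \tag{$*_d$}
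\]
If \eqref{eq:survive} is an equality, then $(*_d)$ is an equality for some $d>-q$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:survive} says that $q-\alpha\ge U(\nu)$, with equality in one exactly when there is equality in the other. For $w=q+d$, we have
\[
(q-\alpha)-\bigl(w-\nu g(w)\bigr)=\alpha C\,R_q(d)-(\alpha+d).
\]
The minimum of the left side over $w\in\mathbb R$ is $q-\alpha-U(\nu)$, and it is attained at some $w>0$.
\end{proof}

\begin{lemma}\label{lem:ratio}
The ratio $R_q(d)$ has the following properties.
\begin{enumerate}
\item[(a)] For $d>0$, it is strictly decreasing in $q$. For $d<0$, it is zero for $q\le-d$ and strictly increasing in $q$ from there on.
\item[(b)] For all $q>0$ and $d\in\mathbb R$, we have $1+d/r(q)\le R_q(d)\le e^{d/r(q)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The increment of the strictly concave function $\log g$ over an interval of length $|d|$ strictly decreases as the interval moves right. This gives (a). For (b), the function $g$ lies above its tangent at $q$, and $\log g$ lies below its tangent at $q$. (The upper bound is trivial when $q+d\le0$.)
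\end{proof}

\section{Proofs for Section~\ref{sec:model}}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
Fix the prices, and let $\mu=\min(\nu^H+\min_i\nu_i,\nu_0)$ be the unit cost of the cheapest source. Producing directly gives a consumer utility $U(\mu)$. So all consumers buy if $w_m\ge\alpha+U(\mu)$, and none buy otherwise. The intermediary therefore picks $w_m=\alpha+U(\mu)$ if $\mu g(\alpha+U(\mu))\le\alpha C$, and picks $w_m=0$ otherwise. In both cases someone makes content of positive quality, and by tiebreaking all such content comes from a single cheapest source.

If every supplier charges $\nu^*$, then $\mu=\nu$ and every supplier earns zero. A higher price sells nothing and a lower price has a negative margin, so this is an equilibrium.

It remains to show that $\mu=\nu$ at every equilibrium. If $\mu<\nu$, the source in use is a supplier charging less than $\nu^*$, who could avoid a loss by charging $\nu^*$. If $\mu>\nu$, then $\nu<\nu_0$, so $\nu=\nu^*+\nu^H$. Since $P\ge2$, some supplier sells nothing. That supplier would earn a positive profit at any price in $(\nu^*,\mu-\nu^H)$.
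\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:power}}

We obtain Theorem~\ref{thm:power} as a special case of Theorem~\ref{thm:three}, which is proved below.

\begin{proof}
The function $w^\beta$ is admissible, and $r(w)=w/\beta$ is unbounded. The consumer's optimum is $w=(\beta\nu)^{-1/(\beta-1)}$, so
\[
U(\nu)=\nu^{-\frac1{\beta-1}}\Bigl(\beta^{-\frac1{\beta-1}}-\beta^{-\frac\beta{\beta-1}}\Bigr).
\]
Dividing \eqref{eq:zero} by $\alpha$ and taking $\beta$-th roots gives \eqref{eq:power}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Let $A$ be the set of $q>0$ satisfying $(*_d)$ for all $d>0$, and let $B$ be the set of $q>0$ satisfying it for all $d<0$. The constraint $(*_0)$ holds strictly because $C>1$. By Proposition~\ref{prop:eq} and Lemma~\ref{lem:constraints}, usage is $C$ if the break-even quality lies in $S=A\cap B$, and is $0$ otherwise.

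\emph{The set $S$ is an interval.} By Lemma~\ref{lem:ratio}(a), $A$ is downward closed and $B$ is upward closed. Both are closed subsets of $(0,\infty)$, since $R_q(d)$ is continuous in $q$. The constraint with $d=-q$ reads $q\ge\alpha$. So $S$ is a closed, possibly empty subinterval of $[\alpha,\infty)$.

\emph{The set $S$ is not a single point.} The lower bound in Lemma~\ref{lem:ratio}(b) gives
\begin{equation}\label{eq:cover}
r(q)\le\alpha C\ \Longrightarrow\ q\in A,
\qquad\qquad
r(q)\ge\alpha\ \Longrightarrow\ q\in B.
\end{equation}
Indeed, in the first case $\alpha CR_q(d)\ge\alpha C+d\ge\alpha+d$ for $d>0$. In the second, $\alpha CR_q(d)\ge\alpha R_q(d)\ge\alpha+d$ for $d<0$.

Now let $q\in S$, so that $(0,q]\subseteq A$ and $[q,\infty)\subseteq B$. Since $C>1$, we have $r(q)<\alpha C$ or $r(q)>\alpha$. By \eqref{eq:cover} and continuity of $r$, one of $A$ and $B$ contains a neighborhood of $q$. Hence $S\ne\{q\}$.

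If $S=[b,a]$, take $T_L=\alpha C/g(a)$ and $T_U=\alpha C/g(b)$. If $S=[b,\infty)$, take $T_L=0$ and the same $T_U$. If $S$ is empty, take $T_L=-1$ and $T_U=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

\begin{proof}
The fraction in \eqref{eq:growth} is at most $g(w)/g'(w)=r(w)$, so \eqref{eq:growth} makes $r$ unbounded. We keep the sets $A$, $B$, and $S$ from the previous proof.

\emph{There are three regimes.} Pick $q_1$ with $r(q_1)\ge e\alpha C$. For $d=r(q_1)$, Lemma~\ref{lem:ratio}(b) gives
\[
\alpha CR_{q_1}(d)\le e\alpha C<\alpha+d.
\]
So $q_1\notin A$, and $S$ is bounded. Taking $d=-q$ in Lemma~\ref{lem:ratio}(b) gives $r(q)\le q$. Thus $r(\alpha)\le\alpha<r(q_1)$, and $r$ equals $\alpha$ at some point. That point lies in $S$ by \eqref{eq:cover}. Hence $S=[b,a]$ with $\alpha\le b<a<\infty$, which gives $0<T_L<T_U<\infty$.

\emph{The thresholds are the solutions of \eqref{eq:zero}.} The function $U$ is a finite-valued supremum of affine functions on $(0,\infty)$, so it is convex and therefore continuous. Since \eqref{eq:survive} holds exactly on $[T_L,T_U]$, it is an equality at both endpoints.

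Conversely, suppose that $\nu$ solves \eqref{eq:zero}. By Lemma~\ref{lem:constraints}, its break-even quality $q$ lies in $S$, and $(*_d)$ is an equality for some $d>-q$. Here $d\ne0$, because $C>1$. By Lemma~\ref{lem:ratio}(a), this constraint fails at every larger $q$ if $d>0$, and at every smaller $q$ if $d<0$. So $q$ is an endpoint of $S$.

\emph{The thresholds move apart.} Let $C'>C$. At both thresholds for $C$, we have $\nu g(\alpha+U(\nu))=\alpha C<\alpha C'$. So both lie in the survival interval for $C'$, and neither is one of its endpoints.
\end{proof}

\section{Proofs for Section~\ref{sec:extensions}}\label{app:extensions}

\subsection{Proof of Proposition~\ref{prop:equiv}}

\begin{proof}
The fraction in \eqref{eq:growth} is at most $r(w)$, which gives one direction. For the other, suppose that $r(w)\to\infty$, and put $\nu=1/g'(w)$. Then $w$ is the consumer's optimum and $U(\nu)=w-r(w)$, so the fraction equals $\nu g(U(\nu))$.

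Fix $M>0$ and define $q$ by $\nu g(q)=M$. As $w\to\infty$, we have $\nu\to0$ and $q\to\infty$. The consumer can produce quality $q+r(q)$, so Lemma~\ref{lem:ratio}(b) gives
\[
U(\nu)\ge q+r(q)-M R_q(r(q))\ge q+r(q)-eM.
\]
For large $w$ this is at least $q$, and then $\nu g(U(\nu))\ge M$. Since $M$ was arbitrary, \eqref{eq:growth} holds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}

\begin{proof}
Let $d^*=1/\lambda-\alpha$. The inequality $e^{x-1}\ge x$, applied at $x=\lambda(\alpha+d)$, gives
\begin{equation}\label{eq:exp}
\alpha Ke^{\lambda d}\ge\alpha+d\quad\text{for all }d,\text{ with equality at }d=d^*.
\end{equation}
For $q+d>0$ we have $\log R_q(d)=\int_q^{q+d}g'/g$. So $R_q(d)\to e^{\lambda d}$ as $q\to\infty$, uniformly for $d$ in bounded sets. By Lemma~\ref{lem:ratio}(a), every $q$ has $R_q(d)>e^{\lambda d}$ for $d>0$ and $R_q(d)<e^{\lambda d}$ for $d<0$.

If $C<K$, then $(*_{d^*})$ fails for all large $q$. If $C\le K$ and $\alpha\lambda>1$, then $d^*<0$, and $(*_{d^*})$ fails for every $q$.

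Since $\alpha\lambda=1$ forces $K=1<C$, the remaining cases are $C>K$, and $C=K$ with $\alpha\lambda<1$. Let $A$ and $B$ be as in Appendix~\ref{app:general}. In both cases \eqref{eq:exp} gives $A=(0,\infty)$, so it suffices to show that all large $q$ lie in $B$. If $C>K$, the constraints with $-\alpha\le d<0$ hold for large $q$ by \eqref{eq:exp} and uniform convergence, and those with $d<-\alpha$ always hold. If $\alpha\lambda<1$, then $r(q)\to1/\lambda>\alpha$, and \eqref{eq:cover} applies.
\end{proof}

\end{document}
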